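# Lower Bounds for Greedy Feature Construction with Few Refits

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature construction makes $T$ passes, each consisting of $p$ greedy steps and one refit of a linear model on all features found so far. We show that, for cosine features of bounded frequency, a small number of refits does not improve the worst-case exponent $1/2$ of the descent. For uniform inputs on a $d$-dimensional cube, any bandwidth, $T<d$, and large $p$, we construct an additive target on which exact greedy steps never use one of the relevant variables. Every predictor built from the selected features then has error at least $p^{-1/2}$, up to logarithms. For models with bounded coefficients, the bound survives polynomially small penalties and optimization errors. If the input distribution may also depend on $p$, the worst-case error of the exact algorithm is $\Theta(1/\sqrt{pT})$ with absolute constants, for all $T$ up to a lattice-point count of order $s^{d-1}$ at large bandwidth $s$. By contrast, at fixed dimension and bandwidth, polylogarithmically many random features give any polynomially small error.

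## 1 Introduction

A feature construction method should be judged by the space that its features span. The estimate maintained while the features are selected is provisional, because a linear model is fitted afterwards. The method of Oglic and Gärtner [14] relies on this division of labour. Its inner loop is a cheap greedy descent that adds one cosine wave and rescales the previous estimate. Its outer loop pools the waves found by several machines and refits all coefficients. The refit dominates the cost, so it is performed rarely: the authors use one pass in their experiments and cite five to ten as a standard choice.

Their analysis gives an error of order $1/\sqrt n$ after $n$ greedy steps and takes no credit for the refits. There is good reason to expect more. Waves of bounded frequency form an analytic family, and on such a family the orthogonal greedy algorithm, which refits after every step, converges faster than any power of $n$ [13, 16]. The usual example showing that $1/\sqrt n$ is sharp needs about $2n$ orthonormal features [3], and a fixed bandwidth does not supply them. A lower bound on the iterates of the descent would not settle the matter either, since a slow descent may still collect an excellent set of features.

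We prove lower bounds for the constructed feature space itself. With uniform inputs and fewer passes than variables, we give targets for which an exact descent discovers at most one new variable per pass (Section 2.3). The resulting bound extends to the penalized algorithm on polynomially large noisy samples, provided that the penalties are small and the steps are solved globally (Section 2.4). With a less regular input distribution we determine the worst-case error of the exact algorithm within a factor of $64$. This holds for any number of passes, already in the plane, if the bandwidth is at least proportional to that number (Section 2.5). The hard targets depend on the budget $(p,T)$, but the bandwidth does not depend on $p$. Section 3 compares these bounds with random features, and Section 4 discusses related work.

## 2 Limits of greedy feature construction

This section first fixes a model of the algorithm and explains the obstruction. We then introduce the components of our targets and state the lower bound for uniform inputs, together with its version for finite samples. The section ends with matching bounds for many passes. All proofs are in Appendix B.

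### 2.1 Overview

Let $\rho$ be a probability measure on a compact set $X\subseteq[-1,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2_\rho(X)$. Fix a bandwidth $s>0$. A *wave* is a function
$$g(x)=a\cos(w^\top x+b),\qquad a\ge0,\quad \|w\|_2\le s,\quad b\in\mathbb R,$$
with *amplitude* $a$ and *frequency* $w$. Let $\mathcal F$ be the uniform closure of the convex hull of the waves with $a\le1$. This is the hypothesis space of [14] for cosine features with unit amplitude bound and all phases allowed.

A *model* on a finite set $W$ is a sum of waves with frequencies in $W$ and arbitrary phases. Its *weight* is the least possible sum of their amplitudes. The *error* of a function $h$ for a target $f\in\mathcal F$ is $\|f-h\|$.

**Definition 1.** *Let $\lambda,\zeta\ge0$. A step from an estimate $h$ selects a number $c$ and a wave $g$ for which*
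$$J_h(c,g)=\|f-ch-g\|^2+\lambda(c^2+a^2)$$
*is within $\zeta$ of its infimum. It then replaces $h$ by $ch+g$.*

This is line 3 of Algorithm 1 in [14], with the penalty used in their experiments and the frequency bound of their hypothesis space. The next definition describes their Algorithm 2.

**Definition 2.** *A run starts from $W_0=\{0\}$ and a constant $f_0$. In pass $t=1,\dots,T$, each of finitely many machines starts from $f_{t-1}$ and takes between $1$ and $p$ steps. The selected frequencies are added to $W_{t-1}$ to form $W_t$, and a model $f_t$ on $W_t$ is chosen.*

- *The run is exact if $\lambda=\zeta=0$, $f_0=\mathbb Ef$, every machine takes $p$ steps, and each $f_t$ is the model of least error on $W_t$.*
- *It is a $(\lambda,\zeta,B)$-run if $f_0$ lies between $\frac12\mathbb Ef$ and $2\,\mathbb Ef$, and each $f_t$, $t\geq1$, has weight at most $B$ and satisfies*
$$\|f-f_t\|^2\le\|f-h^\circ\|^2+p^{-2}.\tag{1}$$
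*Here $h^\circ$ is the result of the first step of the first machine in pass $1$.*

Condition (1) asks only that a refit be almost as good as the first model with a single feature. It leaves room for ridge regression and pruning. Every exact run is a $(0,0,B)$-run for some $B$.

The obstruction comes from conditional expectations. If the inputs are independent, averaging a wave over some of the variables gives another wave. When the target and the estimate depend only on $x_1,\dots,x_t$, the averaged wave is a better choice than the original. The descent therefore stays with these variables until the correlation offered by a new variable outweighs the correlation left in the old ones. We arrange that this takes more than $p$ steps, even though the new variable contributes as much to the error as the current one.

### 2.2 Faint components

We need functions that correlate weakly with all waves, and especially weakly with low frequencies. If a unit vector has correlation at most $\tau$ with every wave of unit amplitude, then representing it requires weight at least $1/\tau$. The following functions lose only a logarithmic factor against this bound. We write $\hat\psi(\omega)=\frac12\int_{-1}^1\psi(x)\cos(\omega x)\,dx$.

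**Proposition 1.** *Let $s>0$. For every sufficiently small $\tau>0$ there is an even function $\psi$ with $\frac12\int_{-1}^1\psi^2=1$ such that*
$$|\hat\psi(\omega)|\le\tau\omega^6\quad(|\omega|\le s),\qquad \psi(x)=\int_{-s}^s\cos(\omega x)\,d\mu(\omega),$$
*where the signed measure $\mu$ has total variation at most $\tau^{-1}(\ln\frac1\tau)^{23}$.*

Our target is
$$f(x)=\epsilon\sqrt p\,\bigl(1+\cos(sx_1)\bigr)+\epsilon\sum_{j=1}^{T+1}\psi_j(x_j),\tag{2}$$
where the $\psi_j$ are given by Proposition 1 for decreasing values of $\tau$. The first term is found, up to an error of order $\epsilon$, in the opening step. It is large and far from every single wave, which prevents the free factor $c$ from amplifying the faint components.

### 2.3 Lower bound for uniform inputs

With these components we can state the main result. The distribution and the set of features in it are fixed, and only the target changes with the budget.

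**Theorem 2.** *Let $\rho$ be uniform on $[-1,1]^d$, let $s>0$, and let $1\le T<d$. For $p\ge p_0(d,s)$ put*
$$\epsilon=p^{-1/2}(\ln p)^{-24(T+2)}.$$
*There is a target $f\in\mathcal F$ of the form (2) such that the following holds for every $(\lambda,\zeta,B)$-run with $\lambda\le p^{-4}$ and $B\ge1$, on any number of machines.*

*(i) If $\zeta=0$, then for each $t\le T$ all frequencies in $W_t$ are supported on the first $t$ coordinates. Every function of the constructed features, linear or not, has error at least $\epsilon$.*

*(ii) If $\zeta\le(pB)^{-3^{T+3}}$, then every model on $W_T$ of weight at most $B$ has error at least $\epsilon/2$.*

Part (i) covers all exact runs, however ties are broken. Part (ii) shows that the effect does not rely on exact optimization. Its weight bound is there because large coefficients can magnify small perturbations of the frequencies.

### 2.4 Learning from samples

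We now turn to the empirical algorithm on $M$ machines. It starts from the mean of the labels. Each step globally minimizes the objective of Definition 1, with $\|f-ch-g\|^2$ replaced by the mean squared error on the machine's subsample. Each refit is a ridge regression on the sines and cosines with frequencies in $W_t$. It minimizes the mean squared error on the full sample plus $\nu$ times the squared norm of the coefficients. The subsamples are index sets chosen independently of the data, and no features are pruned.

**Corollary 3.** *Let $\rho,s,T,\epsilon$, and $f$ be as in Theorem 2, with $p$ sufficiently large in terms of $d$ and $s$. Suppose that the examples are independent and identically distributed, with $x\sim\rho$, $\mathbb E[y\mid x]=f(x)$, and $|y|\le2$. Let $0<\lambda\le p^{-4}$ and $0<\nu\le p^{-3}$. There is an exponent $q=q(T)$ such that, if every subsample has at least $(pM/(\lambda\nu))^q$ examples, then $\|f-f_T\|\ge\epsilon/2$ with probability at least $1-1/p$.*

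No upper bound on the sample size is assumed. Additional data therefore do not remove the error.

### 2.5 Many passes

The guarantees of [14] hold for every input distribution. At that level of generality we can remove both the logarithms and the restriction $T<d$. For $d\ge2$, let $N(d,s)$ be the number of pairs $\pm\ell$ with
$$\ell\in2\pi\mathbb Z^{d-1}\setminus\{0\},\qquad \pi^2+\|\ell\|_2^2\le s^2.$$

**Theorem 4.** *Let $p\ge4$ and $N(d,s)\ge2T+2$. There are a distribution $\rho$ and a target $f\in\mathcal F$ such that every exact run, on any number of machines, satisfies*
$$\|f-f_T\|\ge\frac1{64\sqrt{pT}}.$$
*Conversely, every exact run satisfies $\|f-f_T\|\le1/\sqrt{pT}$, for every $\rho$ and every $f\in\mathcal F$.*

The upper bound is classical [2, 7]. For fixed $d$, the number $N(d,s)$ grows like $s^{d-1}$. In the plane, the hypothesis holds whenever $s\ge(4T+5)\pi$. For $s\ge2\pi\sqrt d$ it holds for all $T\le(3^{d-1}-5)/4$. In that regime, even exponentially many refits improve the worst-case guarantee of the descent by at most a constant factor.

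## 3 Comparison with random features

Random Fourier features [15] are one of the baselines in [14]. The next statement shows that our targets are easy for frequencies drawn without looking at the labels. Fast approximation of smooth functions by random features is well known (see, e.g., [1]). We include a short proof by the norming-set argument [10], because the comparison needs a bound on the weight.

**Proposition 5.** *Let $0<\delta\le\delta_0(d,s)$, and let $W$ consist of at least $C(d,s)(\ln\frac1\delta)^{2d+1}$ independent uniform points of the ball $\|w\|_2\le s$. With probability at least $1-\delta$, every $f\in\mathcal F$ is within uniform distance $\delta$ of a model on $W$ of weight at most $2$.*

Fix $d$, $s$, and $T<d$, and take uniform inputs. To guarantee a feature space containing a model of error $\delta$, exact greedy construction needs $\delta^{-2+o(1)}$ steps per pass, by Theorem 2 and the upper bound in Theorem 4. Random sampling needs a number of features that is polylogarithmic in $1/\delta$.

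## 4 Discussion

We close by describing the scope of the bounds and their relation to earlier results.

**Scope.** Our bounds concern the worst case at a given budget. They count greedy steps, so a frequency selected twice is counted twice. They do not assert that one target is hard for all budgets. They also require nearly global optimization of the training objective, whereas the implementation in [14] optimizes a cross-validated objective locally from random starting points. There is thus no conflict with the experiments reported there. We have not optimized the exponents of the logarithm, the slack, or the sample size, and they are large. The case of uniform inputs with $T\ge d$ remains open.

**Exploration.** In both constructions the machines neglect the same part of the frequency ball, so adding machines does not help. In fixed dimension, Proposition 5 supplies a remedy: adding polylogarithmically many random frequencies to $W_T$ removes the obstruction.

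**Other approaches.** With $\lambda=\zeta=0$, Definition 1 is the greedy algorithm with free relaxation [18]. Orthonormal examples show that the exponent $1/2$ is optimal over all dictionaries [7], and Berná and García [3] give a recent version. In those examples no choice of features does better. Klusowski and Siegel [12] determine the worst-case exponent of matching pursuit using a specially constructed dictionary, and Canon and Cullum [5] quantify the zigzagging of the Frank–Wolfe method. Those two results concern iterates. Theorem 2 concerns the entire span after repeated refits, for a fixed analytic dictionary on which much faster approximation is possible. To our knowledge, no such bound was known. It shows that the entropy rates of Siegel and Xu [16] and Li and Siegel [13] can be lost entirely when refits are rare. Chen et al. [6] give finite-dimensional examples in which randomization helps forward selection.

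The idea that a greedy method remains inside a subdictionary comes from Tropp's exact recovery condition [19]. It was extended to matching pursuit in [9] and to continuous dictionaries in [8]. In those works, confinement is the desired outcome. The first part of our proof of Theorem 4 adapts that argument to free relaxation. The additional difficulty in both of our theorems is to keep the descent confined for a whole pass while a substantial part of the residual lies elsewhere.

## A Preliminaries

**Theorem A.1.** *[Slepian and Pollak, 17; Widom, 20; see equations (1)–(5) in 4] For $s>0$, the space $\mathcal L^2([-1,1],dx/2)$ has a real orthonormal basis $(\varphi_n)_{n\ge0}$, with $\varphi_n$ of the same parity as $n$, such that*
$$\frac12\int_{-1}^1e^{istx}\varphi_n(x)\,dx=i^n\sigma_n\varphi_n(t)\qquad(|t|\le1).$$
*The numbers $\sigma_n$ are positive and decreasing, and $\sigma_n^2\sim\frac\pi{2s}\left(\frac{es}{4n+2}\right)^{2n+1}$ as $n\to\infty$.*

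In particular, $\sigma_n/\sigma_{n+1}\le C(s)(n+1)$ for all $n$, and $\sigma_n\le e^{-n}$ for large $n$.

**Theorem A.2.** *[Markov; Kellogg, 11] A real polynomial $P$ of degree at most $k$ satisfies $\max\|\nabla P\|_2\le(k^2/r)\max|P|$, where both maxima are over a Euclidean ball of radius $r$.*

In one variable we also use $\max_{[-1,1]}|P|\le(k+1)\|P\|_{\mathcal L^2(dx/2)}$. This follows from the Legendre expansion and the Cauchy–Schwarz inequality.

## B Proofs

Throughout, $C$ denotes positive constants that depend only on $d$ and $s$.

### B.1 Proof of Proposition 1

Put $l=\ln(1/\tau)$, and let $n$ be the least even index with $\sigma_n\le\tau l^{-14}$. For small $\tau$, Theorem A.1 gives $2\le n\le Cl$ and
$$\sigma_{n+6}\ge\sigma_{n-2}/(Cl)^8\ge\tau l^{-22}/C.$$
Choose a unit vector $\psi$ in the span of $\varphi_n,\varphi_{n+2},\varphi_{n+4},\varphi_{n+6}$ that is orthogonal to $1,x^2,x^4$. By Theorem A.1, $\psi(x)=\frac12\int_{-1}^1\cos(stx)\phi(t)\,dt$ for a function $\phi$ with $\|\phi\|_{\mathcal L^1}\le\|\phi\|_{\mathcal L^2}\le1/\sigma_{n+6}\le l^{23}/\tau$. This is the required representation.

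Let $\Psi(t)=\hat\psi(st)$. Then $\|\Psi\|_{\mathcal L^2}\le\sigma_n$ and $|\Psi^{(j)}|\le s^j$ for all $j$. Let $P$ be the Taylor polynomial of $\Psi$ at $0$ of degree $k=\lceil l\rceil$. On $[-1,1]$, both $|\Psi-P|$ and $|\Psi^{(6)}-P^{(6)}|$ are at most $s^{k+1}/(k-5)!\le\tau^2$. The polynomial inequalities of Appendix A give
$$\max_{[-1,1]}|\Psi^{(6)}|\le k^{12}(k+1)(\sigma_n+\tau^2)+\tau^2\le C\tau/l.$$
The derivatives of $\Psi$ of orders $0,\dots,5$ vanish at $0$, by parity and the choice of $\psi$. Hence $|\hat\psi(\omega)|\le C\tau\omega^6/l\le\tau\omega^6$ for $|\omega|\le s$. $\square$

### B.2 Proof of Theorem 2

Let $P_t$ be the conditional expectation given $x_1,\dots,x_t$, with $P_0$ the mean, and let $Q_t=I-P_t$. Write $u(x)=1+\cos(sx_1)$.

**Lemma B.1.** *Let $\rho$ be uniform on $[-1,1]^d$, and let $g$ be a wave with amplitude $a$ and frequency $w$.*

*(a) $P_tg$ is a wave of amplitude at most $a$, and $\|Q_tg\|\le a\sum_{j>t}|w_j|$.*

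*(b) For $j>t$, we have $aw_j^2\le C\|Q_tg\|$.*

*(c) There is $\gamma=\gamma(s)>0$ such that $u$ has distance at least $\gamma$ from every wave. It also has distance at least $\gamma$ from every sum of a constant and a wave with $|w_1|\le s/2$.*

*Proof.* (a) Let $\tilde g$ be obtained from $g$ by setting $w_j=0$ for $j>t$. Then $P_tg=\tilde g\prod_{j>t}\frac{\sin w_j}{w_j}$ and $\|Q_tg\|\le\|g-\tilde g\|\le a\sum_{j>t}|w_j|$.

(b) The functions $\cos(w_jx_j)$ and $\sin(w_jx_j)$ are uncorrelated. Conditioning on all variables except $x_j$ therefore gives
$$\|Q_tg\|^2\ge a^2\min\{\operatorname{Var}\cos(w_jx_j),\ \operatorname{Var}\sin(w_jx_j)\}.$$
The two variances are continuous in $w_j$ and positive for $w_j\ne0$. Near zero they are asymptotic to $w_j^4/45$ and $w_j^2/3$. Thus both are at least $w_j^4/C$ on $[-s,s]$.

(c) Applying $P_1$ reduces the claim to one variable. Suppose that $u$ is a limit of functions of one of the two kinds, and pass to a subsequence along which $w_1\to\omega$. In the sense of distributions on $(-1,1)$, the function
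$$u''+\omega^2u=\omega^2+(\omega^2-s^2)\cos(sx_1)$$
is then zero in the first case. In the second case it is constant and $|\omega|\le s/2$. Both conclusions are false. $\square$

All inequalities below hold for $p\ge p_0(d,s)$, independently of $B$ and the number of machines. We assume the bound on $\zeta$ in (ii), which includes $\zeta=0$.

**The target.** Put
$$L=\ln p,\qquad \tau_j=p^{-1/2}L^{-24j},\qquad \epsilon=\tau_{T+2},\qquad A=\epsilon\sqrt p.$$
Let $\psi_j$ be given by Proposition 1 for $\tau_j$, regarded as a function of $x_j$. These functions have mean zero and are orthonormal. Since $\tau_j\ge1/p$, we have $\psi_j\in(L^{23}/\tau_j)\mathcal F$. The target $f=Au+\epsilon\sum_{j\le T+1}\psi_j$ belongs to $\mathcal F$, because $2A+(T+1)/L\le1$. For every wave $g$, integration over $x_j$ and Lemma B.1(b) give
$$|\langle\psi_j,g\rangle|\le\tau_jaw_j^6\le C\tau_j\|Q_0g\|.\tag{3}$$

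**The rescalings have a bounded total effect.** Call the first step of a machine in pass $1$ an *opening step*, and call all other steps *ordinary*. We have $\mathbb Ef=A(1+\frac{\sin s}s)\ge A/2$, so $f_0\ge A/4$. Comparison with $(A/f_0,\,A\cos(sx_1))$ shows that the squared error after an opening step is at most $(T+1)\epsilon^2+17\lambda+\zeta\le C\epsilon^2$. By (1), also $\|f-f_t\|\le C\epsilon$ for $t\ge1$.

Fix a machine and a pass. Let $h_0$ be its estimate before the ordinary steps, and write these steps as $h_k=c_kh_{k-1}+g_k$. Comparing $(c_k,g_k)$ with $(\frac{1+c_k}2,\frac{g_k}2)$, and using the parallelogram identity and convexity of the penalty, we obtain
$$\|f-h_k\|^2+\tfrac12\|h_k-h_{k-1}\|^2\le\|f-h_{k-1}\|^2+\lambda+2\zeta.$$
Summation gives $\|f-h_k\|\le C\epsilon$ and $\sum_k\|h_k-h_{k-1}\|^2\le C\epsilon^2$. In particular, $\|h_k-Au\|\le\gamma A/2$. Waves are closed under multiplication by scalars, so Lemma B.1(c) implies
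$$\|h_k-h_{k-1}\|=\|(c_k-1)h_{k-1}+g_k\|\ge\tfrac12\gamma A|c_k-1|.$$
As $\|h_{k-1}\|\le CA$, it follows that $\|g_k\|\le C\|h_k-h_{k-1}\|$. By the Cauchy–Schwarz inequality, $\sum_k\|h_k-h_{k-1}\|\le C\epsilon\sqrt p=CA$. Therefore
$$\sum_k\|g_k\|\le CA,\qquad \prod_k\max\{1,|c_k|\}\le\exp\Bigl(\sum_k|c_k-1|\Bigr)\le C.\tag{4}$$

**The induction over passes.** Let $Z_t=(pB)^{-5\cdot3^{T-t}}$ for $0\le t\le T$. Then $Z_{t-1}=Z_t^3$, $Z_t\le(pB)^{-5}$, and $p\zeta\le Z_0^2$. We claim that
$$B\sum_{j>t}|w_j|\le Z_t\qquad\text{for all }w\in W_t.\tag{5}$$
By Lemma B.1(a), this implies $\|Q_th\|\le Z_t$ for every model $h$ on $W_t$ of weight at most $B$. The claim is trivial for $t=0$. Assume it for $t-1$, and consider any step $(c,g)$ from an estimate $h$ in pass $t$. Let $a$ and $w$ be the amplitude and frequency of $g$.

**The selected amplitude is large.** If $t>1$, then $|\langle\psi_t,h_0\rangle|\le\|Q_{t-1}f_{t-1}\|\le p^{-5}$. If $t=1$, then $h_0$ is a constant plus a wave, and (3) gives $|\langle\psi_1,h_0\rangle|\le C\tau_1\|h_0\|\le C\tau_1A$. Note that $\tau_tA\le\epsilon/L$. Expanding the recursion for $h_k$ and using (3) and (4), we find
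$$|\langle\psi_t,ch\rangle|\le C\epsilon/L$$
for every ordinary step. For an opening step the left side is zero. Also, $\langle\psi_t,f\rangle\ge\epsilon-C\epsilon/L$ by (3). Thus $R=f-ch$ satisfies $\langle R,\psi_t\rangle\ge\epsilon/2$. By the integral representation of $\psi_t$, some wave $g^*$ of unit amplitude has
$$\langle R,g^*\rangle\ge\alpha:=\frac{\epsilon\tau_t}{2L^{23}}.$$

Put $N_g=\|g\|^2+\lambda a^2\le2a^2$. Comparing $(c,g)$ first with $(c,\alpha g^*/2)$ and then with $(c,2g)$ gives
$$2\langle R,g\rangle-N_g\ge\alpha^2/2-\zeta,\qquad 2\langle R,g\rangle\le3N_g+\zeta.$$
Hence $4a^2\ge\alpha^2/2-2\zeta\ge\alpha^2/4$, that is, $a\ge\alpha/4$. Consequently
$$a\ge p^{-2},\qquad \epsilon\tau_{t+1}/a\le8/L.\tag{6}$$

**The selected frequency stays near the subspace.** Put
$$v=\|Q_t(ch)\|,\qquad v_+=\|Q_t(ch+g)\|,\qquad \kappa=\max_{j>t}w_j^2.$$
Lemma B.1(b) and (6) give
$$a\kappa\le C(v+v_+),\qquad \kappa\le Cp^2(v+v_+).\tag{7}$$
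Compare $(c,g)$ with $(c,P_tg)$. The two resulting estimates have the same image under $P_t$, and the second penalty is no larger than the first. Hence
$$\|Q_t(f-ch-g)\|^2\le\|Q_t(f-ch)\|^2+\zeta,$$
which rearranges to $v_+^2\le v^2+\zeta+2\langle Q_tf,g\rangle$. Since $Q_tf=\epsilon\sum_{t<j\le T+1}\psi_j$, inequality (3) bounds the last term by
$$C\epsilon\tau_{t+1}a\kappa^3=C\,\frac{\epsilon\tau_{t+1}}a\,(a\kappa)^2\kappa.$$
Together with (6) and (7), this yields
$$v_+^2\le v^2+\zeta+\frac{C\kappa}L\,(v^2+v_+^2).\tag{8}$$

We use (8) twice. First, $\kappa\le s^2$ makes the coefficient $C\kappa/L$ at most $1/2$, so $v_+^2\le3v^2+2\zeta$. Second, if $v^2+\zeta\le p^{-8}$, this estimate and (7) give $\kappa\le Cp^{-2}$. Substituting back into (8), we obtain
$$v_+^2\le(1+1/p)(v^2+\zeta)\qquad\text{whenever }v^2+\zeta\le p^{-8}.\tag{9}$$

We have $\|Q_th_0\|\le Z_{t-1}$. For $t>1$ this follows from the induction hypothesis. For $t=1$, the opening step has $v=0$ and hence $v_+^2\le2\zeta\le Z_0^2$. As long as (9) applies, iterating it and using (4) gives
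$$\|Q_th_k\|^2\le C(Z_{t-1}^2+p\zeta)\le CZ_{t-1}^2.$$
Since $|c_{k+1}|\le C$ and $Z_{t-1}\le p^{-15}$, the condition in (9) then holds for the next step too. Thus $v+v_+\le CZ_{t-1}$ throughout the pass. By (7), $\kappa\le Cp^2Z_t^3$, and so
$$B\sum_{j>t}|w_j|\le CpB\,Z_t^{3/2}\le Z_t.$$
The frequencies in $W_{t-1}$ satisfy this bound by induction, which completes the proof of (5).

**Conclusion.** For a model $h$ on $W_T$ of weight at most $B$,
$$\|f-h\|\ge\|Q_Tf\|-\|Q_Th\|\ge\epsilon-Z_T\ge\epsilon/2.$$
This proves (ii). If $\zeta=0$, the same run is admissible for every larger $B$. Letting $B\to\infty$ in (5) shows that $w_j=0$ for all $w\in W_t$ and $j>t$. Every function of the features then depends only on $x_1,\dots,x_T$, and has error at least $\|Q_Tf\|=\epsilon$. This proves (i). $\square$

### B.3 Proof of Corollary 3

Put $G=pM/(\lambda\nu)$ and $\eta=G^{-q/3}$. Consider the empirical means of $y^2$, $ye^{iw^\top x}$, and $e^{iw^\top x}$ for $\|w\|_2\le2s$, on the full sample and on all subsamples. By Hoeffding's inequality on a net of mesh $\eta/C$, all of them are within $\eta$ of their expectations, except with probability at most $CM\eta^{-d}\exp(-G^{q/3}/C)\le1/p$.

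Assume that this event holds. By the product-to-sum formula, the mean squared error $\mathcal E(h)$ on any of these samples satisfies
$$\bigl|\mathcal E(h)-\|f-h\|^2-\mathbb E(y-f(x))^2\bigr|\le(1+H)^2\eta\tag{10}$$
for every model $h$ of weight $H$.

We show by induction over steps and refits that the algorithm performs a $(\lambda,\zeta,G)$-run with $\zeta=G^{-2\cdot3^{T+3}}$. Theorem 2(ii) then applies, since $G\ge p$. The initial constant is admissible because it is within $\eta$ of $\mathbb Ef\ge A/2$.

Comparison with zero coefficients shows that each ridge solution has weight at most $2\sqrt{(MpT+1)/\nu}\le G$. It also shows that both the empirical and the population minimizer of a step satisfy $c^2+a^2\le4/\lambda$.

The proof of (4) applies to any initial part of a run. Under the induction hypothesis, the current estimate therefore has weight at most $C(G+p/\sqrt\lambda)\le CG$. Both minimizers then produce models of weight at most $CG^2$. By (10), the empirical minimizer has slack at most $CG^4\eta$, which is at most $\zeta$ for a sufficiently large $q(T)$.

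It remains to check (1). The model $h^\circ$ is a constant plus a wave, and $\|h^\circ-Au\|\le C\epsilon<\gamma A$. By Lemma B.1(c), its frequency has $|w_1|>s/2$. By Lemma B.1(b), its amplitude is then at most $C$, and hence so is its constant term. Comparing the ridge solution with $h^\circ$ and using (10) gives
$$\|f-f_t\|^2\le\|f-h^\circ\|^2+C\nu+CG^2\eta\le\|f-h^\circ\|^2+p^{-2}.\qquad\square$$

### B.4 Proof of Theorem 4

**Upper bound.** Every estimate $h$ in an exact run is orthogonal to its residual $R=f-h$. Thus $\langle R,f\rangle=\|R\|^2$, and some wave of unit amplitude has correlation at least $\|R\|^2$ with $R$. A step therefore reduces $\|R\|^2$ by at least $\|R\|^4$. Unless the error becomes zero, it increases $\|R\|^{-2}$ by at least $1$. Refits do not increase the error, and the bound follows.

**The distribution.** Write $x=(\xi,z)$ with $\xi$ and $z$ independent. Let $\xi\in\{0,1\}$ equal $1$ with probability $\theta=1/(16p)$, and let $z\in[-1,1]^{d-1}$ have density $\prod_i(1-|z_i|)$. Its characteristic function is
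$$K(v)=\prod_i\left(\frac{\sin(v_i/2)}{v_i/2}\right)^2.$$
This function vanishes on $2\pi\mathbb Z^{d-1}\setminus\{0\}$ and satisfies $0\le K(2v)\le K(v)$. By Poisson summation, $\sum_{\ell\in2\pi\mathbb Z^{d-1}}K(v-\ell)=1$.

Choose $\ell_1,\dots,\ell_{2T+2}$ from distinct pairs counted by $N(d,s)$. The *block* $V_j$ consists of the functions
$$\sqrt2\,\operatorname{Re}\bigl(\Phi(\xi)e^{i\ell_j^\top z}\bigr),\qquad \Phi:\{0,1\}\to\mathbb C.$$
We call $\Phi$ the *profile*. The blocks are orthogonal to each other and to constants. Within a block, the inner product is $\operatorname{Re}\mathbb E[\Phi\overline{\Phi'}]$. Let $V$ be the sum of the blocks, and let the superscript $(j)$ denote the component in $V_j$.

A *lattice wave* is a wave with frequency $(\omega,\pm\ell_j)$. The lattice waves of unit norm are exactly the elements of the blocks whose profiles have modulus one, since $|\omega|\le\pi$ suffices to realize any such profile. Hence, if $R^{(j)}$ has profile $\Phi$, the largest correlation of $R$ with a unit lattice wave in $V_j$ is $\mathbb E|\Phi|$.

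**Exact steps select lattice waves.** Let $g=\sqrt2\cos(\omega\xi+v^\top z+b)$ be a nonzero wave. The profile of $g^{(j)}$ is
$$K(v-\ell_j)e^{i(\omega\xi+b)}+K(v+\ell_j)e^{-i(\omega\xi+b)}.$$
The sum $S$ of all the coefficients $K(v\pm\ell_j)$ satisfies
$$S\le1-K(v)\le1-K(2v)\le\|g\|^2.$$
If $g$ is not a lattice wave, then $S<1$. Indeed, either $v\in2\pi\mathbb Z^{d-1}$ and $S=0$, or infinitely many terms of the Poisson sum are positive. After normalizing $g$ to unit norm, its projection onto $V$ is therefore $\sum_i\alpha_ig_i$, where the $g_i$ are unit lattice waves, $\alpha_i\ge0$, and $\sum_i\alpha_i\le\sqrt S<1$.

Suppose that $f,h\in V$ and that $R=f-h$ is nonzero and orthogonal to $h$. Let $\bar h=h/\|h\|$, with $\bar h=0$ if $h=0$, and let $\Pi$ be the projection onto $h^\perp$. Optimizing over the span of $h$ and $g$ reduces the squared error by the square of the *gain*
$$\Gamma(g)=|\langle R,g\rangle|/\|\Pi g\|,$$
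where $0/0=0$. The vectors $(\|\Pi g_i\|,\langle g_i,\bar h\rangle)\in\mathbb R^2$ have unit length, so the triangle inequality gives
$$\Bigl(\sum_i\alpha_i\|\Pi g_i\|\Bigr)^2<1-\langle g,\bar h\rangle^2=\|\Pi g\|^2.$$
Since $|\langle R,g\rangle|\le\sum_i\alpha_i\Gamma(g_i)\|\Pi g_i\|$, either $\Gamma(g)=0$ or some $g_i$ has a strictly larger gain. Some lattice wave has positive gain, so an exact step selects a lattice wave.

**The target.** Choose
$$\frac1{10T}\ge\beta_1>\dots>\beta_{2T}\ge\frac1{16T}.$$
Let $f\in V$ have profile $\beta_j\xi$ in $V_j$ for $j\le2T$, and the constant profile $1/4$ in each of the last two blocks. Because
$$\xi\cos(\ell^\top z)=\tfrac12\cos(\ell^\top z)-\tfrac12\cos(\pi\xi+\ell^\top z),$$
the weight of $f$ is at most $\sqrt2(\frac15+\frac12)<1$. Thus $f\in\mathcal F$.

The run starts at $f_0=0$. The best gain is $1/4$ in each of the last two blocks and $\theta\beta_j$ in block $j\le2T$. The first two steps of every machine therefore recover the last two components exactly.

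**Each pass is confined to one block.** Fix $t\le T$, and put
$$\beta=\beta_t,\qquad U=f^{(2T+1)}+f^{(2T+2)}+\sum_{j<t}f^{(j)}.$$
Note that $\|U\|^2\ge1/8$. We claim that the first $p$ exact steps from $U$ all select waves in $V_t$.

Suppose that the first $k<p$ steps do so. Then $h=\chi U+h^{(t)}$ for some real $\chi$. Apart from the constant contribution of the blocks $t+1,\dots,2T$, the squared error is
$$e^2=(1-\chi)^2\|U\|^2+\|R^{(t)}\|^2\le\theta\beta^2.$$
Orthogonality of $R$ and $h$ gives $(1-\chi)\|U\|^2=e^2-\langle R^{(t)},f^{(t)}\rangle$. The right side has absolute value at most $2\theta\beta^2$. Hence
$$|1-\chi|\le16\theta\beta^2,\qquad(1-\chi)^2\|U\|^2\le32\theta^2\beta^4\le\theta^2\beta^2.\tag{11}$$

A unit lattice wave $g$ in a block of $U$ has $|\langle U,g\rangle|\le1/4$, and so $\langle g,\bar h\rangle^2\le1/2$. By (11), its gain is at most $4\sqrt2\,\theta\beta^2<\theta\beta$. In a block $j$ with $t<j\le2T$, the gain is at most $\theta\beta_j<\theta\beta$. It remains to show that the best gain in $V_t$ is at least $\theta\beta$.

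Let $\Phi$ be the profile of $R^{(t)}$ and put $\Lambda=\mathbb E|\Phi|$. Since $\|h^{(t)}\|\le2\sqrt\theta\beta\le\chi\|U\|$, every unit wave $g\in V_t$ has $\langle g,\bar h\rangle^2\le1/2$. The best gain in $V_t$ is thus attained and lies between $\Lambda$ and $\sqrt2\Lambda$.

For $k=0$ we have $\Lambda=\theta\beta$. For $k\ge1$, the residual is orthogonal to both phases of the frequency just selected. This gives $(1-\theta)|\Phi(0)|=\theta|\Phi(1)|$, and therefore
$$\Lambda^2=4\theta(1-\theta)\|R^{(t)}\|^2.\tag{12}$$
The same bounds held at all earlier steps, so each of those steps reduced $e^2$ by at most $8\theta^2\beta^2$. It follows that $e^2\ge\theta\beta^2(1-8p\theta)=\theta\beta^2/2$. By (11), (12), and $\theta\le1/64$,
$$\Lambda^2\ge4(1-\theta)\left(\tfrac12-\theta\right)\theta^2\beta^2\ge\theta^2\beta^2.$$
Step $k+1$ therefore selects a wave in $V_t$, which proves the claim.

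**The refit.** Since $p\ge4$, each machine takes at least two steps in $V_t$. The second has positive gain, so the two profiles are linearly independent over $\mathbb C$. The models on $W_t$ thus contain $V_t$ as well as $U$, and they are orthogonal to the blocks $t+1,\dots,2T$. Hence $f_t=U+f^{(t)}$, and the claim applies to the next pass. After $T$ passes,
$$\|f-f_T\|^2=\theta\sum_{j=T+1}^{2T}\beta_j^2\ge\frac1{4096\,pT}.\qquad\square$$

### B.5 Proof of Proposition 5

Let $k=\lceil\ln(1/\delta)\rceil$. The frequency ball has a net of radius $s/(4k^2)$ with at most $Ck^{2d}$ points. The neighbourhood of that radius around each net point has probability at least $k^{-2d}/C$. By a union bound, with probability at least $1-\delta$ every point of the ball is within $s/(2k^2)$ of $W$.

On this event, Theorem A.2 gives $\max_{\|w\|_2\le s}|P(w)|\le2\max_W|P|$ for all polynomials $P$ of degree at most $k$. By the Hahn–Banach theorem, for each $w$ in the ball there are real numbers $(\alpha_v)_{v\in W}$ such that
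$$\sum_v|\alpha_v|\le2,\qquad P(w)=\sum_v\alpha_vP(v)\quad\text{for all such }P.$$
Apply this identity to the Taylor polynomial of $w\mapsto\cos(w^\top x+b)$. Uniformly in $x\in[-1,1]^d$ and $b$, we obtain
$$\Bigl|\cos(w^\top x+b)-\sum_v\alpha_v\cos(v^\top x+b)\Bigr|\le\frac{3(s\sqrt d)^{k+1}}{(k+1)!}\le\frac\delta2$$
for small $\delta$. Every $f\in\mathcal F$ is within uniform distance $\delta/2$ of a convex combination of waves of amplitude at most one, and the result follows. $\square$
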